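# A classification of risk measures for optimal stationary operation in linear stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality guarantees for stochastic model predictive control (MPC) with risk-averse constraints compare the closed loop with the best stationary process, and assume dissipativity to justify this comparison. We determine the risk measures for which the comparison is valid. We consider controllable linear systems with i.i.d. noise, coercive continuous costs of quadratic growth, lower semicontinuous law-invariant risk measures, and possibly randomized policies. For a given set of risk measures, stationary operation is optimal in all problems with convex costs if and only if all of the measures are convex or all are quasiconvex under mixtures of distributions. For general costs only the second alternative remains. If the acceptance sets have interior points, the same conditions characterize dissipativity of all strictly feasible problems. When the conditions fail, there are problems in which periodic feedback beats every indirect-feedback scheme by an arbitrary factor. Finally, dissipativity is undecidable for linear-quadratic Gaussian problems that combine expectation, chance and conditional value-at-risk constraints.

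## I. INTRODUCTION

Stochastic MPC copes with unbounded disturbances by constraining the distribution of states and inputs at each time. The indirect-feedback scheme of [2] guarantees chance constraints in closed loop. Schießl et al. [1] extended it to general law-invariant risk measures and continuous costs, and bounded its averaged cost in terms of a stationary process. Such a bound expresses near-optimality only if no admissible controller beats the best stationary process. In [1] this is derived from stochastic dissipativity [3], [4]. Dissipativity is an assumption there, verified only for linear-quadratic Gaussian (LQG) problems whose unconstrained stationary optimum already satisfies the constraints.

The link between dissipativity and optimal steady-state operation is well understood for deterministic systems [5], [6]. Moreover, two classical arguments turn a time-varying solution into a stationary one. Averaging the signals over time works for linear systems with convex costs [5]. Mixing the distributions over time works for Markov decision processes with expectation constraints [7]; see [8] for a stationarity result with a risk objective. Risk constraints can obstruct both. Averaging can violate a chance constraint, and mixing can violate a constraint on the conditional value-at-risk (CVaR), cf. [9]. To our knowledge, it has not been determined which risk measures admit a stationary benchmark.

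This paper shows that the two classical arguments are the only ones available. Under the standing assumptions of Section II, its contributions are the following.

(i) For any set of risk measures, stationary operation is optimal in all problems with convex costs exactly when all the measures are convex or all are quasiconvex under mixtures. For general costs exactly the second class remains. Its coherent members are the expectiles and the essential supremum.

(ii) Within these classes every strictly feasible problem is dissipative, also when constraints are active. Outside them, for every $T\ge2$ there is a problem in which period $T$ beats all shorter periods, and all indirect-feedback schemes, by any prescribed factor.

(iii) LQG problems that combine expectation, chance and CVaR constraints can encode binary variables exactly. For this class, dissipativity is undecidable and no algorithm approximates the optimal averaged cost within a constant factor.

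The sufficiency proofs adapt the two classical arguments. The main novelty is the converse. Its use of operations that preserve constraints is inspired by the algebraic theory of constraint satisfaction [10].

Section II fixes the setting, and Section III relates indirect feedback to the best stationary cost. Section IV proves the classification and Section V treats LQG problems. Examples follow in Section VI and conclusions in Section VII.

## II. PROBLEM FORMULATION

Consider
$$X(k+1)=AX(k)+BU(k)+W(k),\tag{1}$$
where $X(k)\in\mathbb R^n$, $U(k)\in\mathbb R^l$, and $(A,B)$ is controllable. The noise is i.i.d. and square integrable, and $W(k)$ is independent of all states and inputs up to time $k$. We write $Z=(X,U)$. Let $\mathcal P_2$ denote the laws with finite second moments, and let $d_1,d_2$ be the Wasserstein distances of order one and two.

For $Z\sim\mu\in\mathcal P_2$, let $\mu^X$ be the law of $X$. Let $\mu^+$ be the law of $AX+BU+W$, with $W$ independent of $Z$. A *trajectory* is a finite or infinite sequence in $\mathcal P_2$ with $\mu_{k+1}^X=\mu_k^+$. Every causal controller with square-integrable signals generates a trajectory. Conversely, disintegration shows that every trajectory is generated by a feedback $U(k)=\pi_k(X(k),R(k))$ with independent uniform variables $R(k)$.

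The stage cost is $\ell(\mu)=\int g\,d\mu$. Here $g$ is continuous and, for some $c_g,C_g>0$,
$$c_g|z|^2-C_g\le g(z)\le C_g(1+|z|^2).\tag{2}$$
A law is *feasible* if it satisfies
$$\rho_i(c_i^\top Z)\le p_i,\qquad i=1,\dots,m,\tag{3}$$
where each $c_i$ involves only states or only inputs. A trajectory is feasible if all its laws are. The data (1)–(3) form a *problem*.

**Definition 2.1.** A *risk measure* is a law-invariant map $\rho:L^2\to\mathbb R\cup\{+\infty\}$, on an atomless probability space, such that

1. $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for $c\in\mathbb R$;
2. $\rho(Y)\le\rho(Y')$ whenever $Y\le Y'$ almost surely;
3. $\rho(Y)\le\liminf_j\rho(Y_j)$ whenever $Y,Y_j\in L^2$ and $\mathbb E|Y_j-Y|\to0$.

We call $Y$ and its law *acceptable* if $\rho(Y)\le0$. The set $\mathcal A_\rho$ of acceptable laws is $d_1$-closed in $\mathcal P_2$ by property 3.

The definition covers the four measures listed in [1]. These are the expectation, the entropic value-at-risk (EVaR), and
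$$\mathrm{VaR}_{1-\alpha}(Y)=\inf\{t:\mathbb P(Y\le t)\ge1-\alpha\},\qquad \mathrm{CVaR}_{1-\alpha}(Y)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_{1-\gamma}(Y)\,d\gamma,$$
with $\alpha\in(0,1)$. A VaR constraint is a chance constraint.

**Definition 2.2.** A risk measure is

- *convex* if convex combinations of acceptable random variables are acceptable;
- *mixture-stable* if mixtures of two acceptable laws are acceptable;
- *solid* if $\mathcal A_\rho$ has an interior point with respect to $d_2$.

By property 1, the first two notions are ordinary convexity and quasiconvexity under mixtures. A convex risk measure satisfies
$$\rho(\mathbb E[Y\mid\mathcal G])\le\rho(Y).\tag{4}$$
Indeed, the conditional expectation is the $L^2$ limit of means of conditionally independent copies of $Y$.

A *cycle* is a periodic feasible trajectory. A *stationary pair* is a feasible $\mu$ with $\mu^X=\mu^+$. Let $\ell^s$ be the infimum of $\ell$ over the stationary pairs, with $\inf\emptyset=\infty$. The averaged cost of a trajectory is
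$$\bar J=\liminf_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\ell(\mu_k).$$

**Definition 2.3.** A problem is

- *optimally operated at stationarity* if $\bar J\ge\ell^s$ for every infinite feasible trajectory;
- *dissipative* if there are a stationary pair $\mu^s$ and a real-valued function $\lambda$, bounded from below, such that
$$\ell(\mu)-\ell(\mu^s)+\lambda(\mu^X)-\lambda(\mu^+)\ge0\quad\text{for all feasible }\mu;\tag{5}$$
- *strictly feasible* if some stationary pair has a $d_2$-neighbourhood consisting of feasible laws.

Summing (5) shows that a dissipative problem is optimally operated at stationarity, as in [1, Sec. IV-C].

**Remark 2.4.** Unlike [1], we allow stationary pairs to be randomized. This strengthens the negative results below, whose superior controllers are non-randomized state feedbacks. On the positive side, Proposition 4.4 removes the randomization for convex risk measures and strictly convex costs.

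## III. INDIRECT-FEEDBACK STOCHASTIC MPC

We first show that indirect feedback never beats $\ell^s$, whatever the risk measures are. The following compactness property is used throughout.

**Lemma 3.1.** Let $\nu_j\in\mathcal P_2$ satisfy $\limsup_j\ell(\nu_j)\le J<\infty$ and $d_1(\nu_j^X,\nu_j^+)\to0$. Then a subsequence converges in $d_1$ to some $\mu\in\mathcal P_2$ with $\mu^X=\mu^+$ and $\ell(\mu)\le J$. If all $\nu_j$ are feasible, so is $\mu$. In particular, $\ell^s$ is attained when it is finite.

*Proof.* By (2) the second moments are bounded. Hence a subsequence converges in $d_1$, with limit in $\mathcal P_2$. The maps $\nu\mapsto\nu^X$ and $\nu\mapsto\nu^+$ are $d_1$-Lipschitz. The cost and the risk measures are lower semicontinuous. ∎

For a trajectory, put $\bar\mu_L=\frac1L\sum_{k<L}\mu_k$. The mixtures $\bar\mu_L^X$ and $\bar\mu_L^+$ differ in one component only, so
$$d_1(\bar\mu_L^X,\bar\mu_L^+)\le\frac{\mathbb E|X(0)|+\mathbb E|X(L)|}{L}.\tag{6}$$
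Suppose that $\ell(\bar\mu_L)$ is bounded along a sequence $L\to\infty$. Then $\ell(\mu_{L-1})=O(L)$, and (1), (2) give $\mathbb E|X(L)|=O(\sqrt L)$. Hence the right-hand side of (6) tends to zero along that sequence.

The scheme in [1] fixes a stabilizing gain $K$ and an error process
$$E(k+1)=(A+BK)E(k)+W(k)-\mathbb E W(k).$$
With $G_i(k)=c_i^\top(E(k),KE(k))$, its tightened constraints enforce
$$c_i^\top Z(k)\le p_i+G_i(k)-\rho_i(G_i(k))\quad\text{almost surely}\tag{7}$$
in closed loop, see [1, Sec. IV-B]. For $E(0)\in L^2$, the laws of $G_i(k)$ converge in $d_1$ to a law in $\mathcal P_2$.

**Theorem 3.2.** Let a solution of (1) satisfy (7) for all $i$ and $k$. Assume that $\rho_i(G_i(k))<\infty$ and that the law of $G_i(k)$ converges in $d_1$ to that of some $G_i\in L^2$. Then $\bar J\ge\ell^s$.

*Proof.* Assume $\bar J<\infty$. By (6) and Lemma 3.1, a subsequence of $\bar\mu_L$ converges to some $\mu$ with $\mu^X=\mu^+$ and $\ell(\mu)\le\bar J$. It remains to show that $\mu$ is feasible.

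Fix a real $r<\rho_i(G_i)$. Then $\rho_i(G_i(k))>r$ for large $k$. For these $k$ and every bounded, continuous, nondecreasing $\varphi$,
$$\mathbb E\varphi(c_i^\top Z(k))\le\mathbb E\varphi(p_i+G_i(k)-r).$$
Average over $k$ and pass to the limit. For $Z\sim\mu$, the variable $c_i^\top Z$ is then stochastically dominated by $p_i+G_i-r$. This cannot hold for arbitrarily large $r$, so $\rho_i(G_i)$ is finite. Monotonicity and law invariance give $\rho_i(c_i^\top Z)\le p_i+\rho_i(G_i)-r$. Let $r\uparrow\rho_i(G_i)$. ∎

The theorem covers every gain, horizon and choice of terminal ingredients. Taking $G_i(k)=c_i^\top Z(k)$, it also covers every feasible closed loop whose laws converge in $(\mathcal P_2,d_1)$. Thus these controllers can be optimal only where nothing beats $\ell^s$.

## IV. OPTIMALITY OF STATIONARY OPERATION

We now characterize when this is the case. The relevant conditions are:

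**(M)** all $\rho_i$ are mixture-stable;

**(C)** $g$ and all $\rho_i$ are convex.

### A. Sufficient Conditions

In case (M), call a finite family of laws *balanced* if its uniform mixture is feasible. In case (C), call it balanced if the arithmetic mean of random vectors with these laws is feasible under every coupling. A single feasible law is balanced. A union of balanced families, counted with multiplicity, is balanced.

**Lemma 4.1.** Assume (M) or (C), and let $(\mu_k)$ be a trajectory, not necessarily feasible. Suppose that, along a sequence $L\to\infty$, the families $(\mu_k)_{k<L}$ are balanced and $\frac1L\sum_{k<L}\ell(\mu_k)\to J<\infty$. Then $\ell^s\le J$.

*Proof.* In case (M), apply Lemma 3.1 to $\bar\mu_L$, using (6).

In case (C), realize the trajectory by a randomized feedback and put $\eta=(X(0),R(0),R(1),\dots)$. There are measurable maps $F_k$, with state components $F_k^X$, such that $Z(k)=F_k(\eta,W(0),\dots,W(k-1))$. Extend the noise to negative times and define
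$$Z_k=F_k(\eta,W(-k),\dots,W(-1)),\qquad X_k'=F_k^X(\eta,W(1-k),\dots,W(0)).$$
Then $Z_k\sim\mu_k$, the variable $W(0)$ is independent of $(Z_k)_k$, and $[A\ B]Z_k+W(0)=X'_{k+1}$.

Let $\nu_L$ be the law of $\frac1L\sum_{k<L}Z_k$. Then $\nu_L^+$ is the law of $\frac1L\sum_{k=1}^{L}X_k'$. By shift invariance of the noise, $\nu_L^X$ is the law of $\frac1L\sum_{k=0}^{L-1}X_k'$. Hence $\nu_L$ also satisfies the bound (6). It is feasible because the family is balanced, and $\ell(\nu_L)\le\frac1L\sum_{k<L}\ell(\mu_k)$ by convexity of $g$. Lemma 3.1 applies. ∎

**Theorem 4.2.** Under (M) or (C), the problem is optimally operated at stationarity.

*Proof.* If a feasible trajectory has $\bar J<\infty$, apply Lemma 4.1 along a sequence that realizes the limit inferior. ∎

### B. Dissipativity

Suppose that a stationary pair $\mu^s$ and a constant $C$ satisfy
$$\sum_{k<L}\big(\ell(\mu_k)-\ell(\mu^s)\big)\ge-C\quad\text{for all finite feasible trajectories.}\tag{8}$$
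Following Willems [11], define $\lambda(\nu)$ as the supremum of $\sum_{k<L}(\ell(\mu^s)-\ell(\mu_k))$ over all finite feasible trajectories with $\mu_0^X=\nu$, the empty one included. Then $0\le\lambda\le C$. Prepending a feasible $\mu$ to a trajectory starting at $\mu^+$ gives (5). So (8) implies dissipativity.

**Theorem 4.3.** Under (M) or (C), every strictly feasible problem satisfies (8). It is therefore dissipative with a bounded storage function.

*Proof.* Add a constant to $g$ so that $g(z)\ge c_g|z|^2$. Let $\mu^\circ$ be a stationary pair with a feasible neighbourhood, and let $\mu^s$ attain $\ell^s$.

If the first $n$ or the last $n$ terms in (8) have a nonnegative sum, deleting them does not increase the total. For $L\le2n$ the total is at least $-2n\ell^s$. We may therefore assume that $L>2n$ and that both blocks cost less than $n\ell^s$. Then $Z(0),\dots,Z(n-1)$ and $X(L)$ are bounded in $L^2$, uniformly over all such trajectories.

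Run a process $Z^\circ(k)\sim\mu^\circ$ on the same noise. Choose $K$ such that $A_K=A+BK$ satisfies $A_K^n=0$. For an integer $q$ fixed below, put $T=L+n+2nq$ and
$$\tilde Z(k)=\begin{cases}Z(k)+\binom IK A_K^k\,\big(X^\circ(0)-X(0)\big),&0\le k<L,\\[1mm] Z^\circ(k)+\binom IK A_K^{k-L}\big(X(L)-X^\circ(L)\big),&L\le k<T.\end{cases}$$
This process solves (1), starts at $X^\circ(0)$ and ends at $X^\circ(T)$. Its laws therefore extend to a $T$-periodic trajectory. One period consists of $\mu_n,\dots,\mu_{L-1}$, of $2nq$ copies of $\mu^\circ$, and of $2n$ transitional laws. The latter may be infeasible, but their second moments are uniformly bounded.

Group each transitional law $\tilde\mu$ with $q$ copies of $\mu^\circ$. The uniform mixture of such a group is within $d_2$-distance $O(q^{-1/2})$ of $\mu^\circ$. For any coupling of $\tilde Z\sim\tilde\mu$ and $Z_j^\circ\sim\mu^\circ$, the arithmetic mean equals
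$$\frac1q\sum_{j=1}^q\Big(Z_j^\circ+\frac{\tilde Z-Z_j^\circ}{q+1}\Big),$$
and each summand is within $O(q^{-1})$ of $\mu^\circ$. Thus all groups are balanced for some $q$ that does not depend on the trajectory.

Lemma 4.1, applied along multiples of $T$, shows that one period costs at least $T\ell^s$. By (2), one period costs at most $\sum_{k<L}\ell(\mu_k)+C$ for a uniform constant $C$. Since $T\ell^s\ge L\ell^s$, (8) follows. ∎

**Proposition 4.4.** Assume (C) with strictly convex $g$. Then every optimal stationary pair has the form $U=\pi(X)$.

*Proof.* Realize the pair by a stationary process on $\mathbb Z$ with $U(k)=\pi(X(k),R(k))$, where $R(k)$ is independent of $X(k)$ and the past. Let $\mathcal G_k=\sigma(W(j):j<k)$.

The process $\mathbb E[Z(k)\mid\mathcal G_k]$ solves (1) and has a constant law, which is feasible by (4). Optimality and strict convexity force equality in Jensen's inequality, so $Z(0)$ is $\mathcal G_0$-measurable. Hence
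$$U(0)=\mathbb E[U(0)\mid\mathcal G_0,X(0)]=\mathbb E[U(0)\mid X(0)].\qquad∎$$

For expectation and CVaR constraints, strict feasibility only asks for one stationary pair that satisfies (3) strictly. Linear-quadratic problems with positive definite weights and such a pair are therefore dissipative in the sense of [1], whether or not the constraints are active at the optimum.

### C. Necessity

Let $\nu$ be a law on $[0,1]$. We say that $\nu$ *preserves* $\rho$ if $(1-\Theta)Y^0+\Theta Y^1$ is acceptable whenever $Y^0,Y^1$ are acceptable and $\Theta\sim\nu$ is independent of $(Y^0,Y^1)$. Averaging and mixing are the two extreme cases. The next lemma shows that intermediate cases give nothing new.

**Lemma 4.5.** Let $\nu$ have mean $t\in(0,1)$ and preserve $\rho$. If $\nu(\{0,1\})=1$, then $\rho$ is mixture-stable. Otherwise $\rho$ is convex.

*Proof.* In the first case $\mathcal A_\rho$ is closed under mixtures with weight $t$. For two acceptable laws, the weights that give an acceptable mixture form a closed subset of $[0,1]$. This subset contains $0$, $1$, and a point strictly between any two of its points. It therefore equals $[0,1]$.

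In the second case, put $\Theta_1\sim\nu$ and
$$\Theta_{j+1}=(1-\Theta)\Theta_j'+\Theta\,\Theta_j'',$$
where $\Theta\sim\nu$ and the copies $\Theta_j',\Theta_j''$ of $\Theta_j$ are independent. By induction the law of $\Theta_j$ preserves $\rho$: combine $Y^0,Y^1$ once with $\Theta_j'$ and once with $\Theta_j''$, and combine the two results with $\Theta$. Moreover, $\mathbb E\Theta_j=t$ and
$$\operatorname{Var}\Theta_{j+1}=\mathbb E[(1-\Theta)^2+\Theta^2]\,\operatorname{Var}\Theta_j .$$
The factor is less than one, so $\Theta_j\to t$ in $L^2$. By closedness, $(1-t)Y^0+tY^1$ is acceptable. The argument of the first case extends this to all weights. ∎

If neither alternative holds, risk constraints can thus force a random weight to be nearly constant and close to $0$ or $1$. We use such weights to build a clock.

**Theorem 4.6.** Let $\mathfrak R$ be a set of risk measures with a member that is not mixture-stable. For every $T\ge2$ and $\kappa>1$ there is a problem with $\rho_i\in\mathfrak R$, state dimension $T+1$ and nondegenerate Gaussian noise such that:

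1. from every initial law in $\mathcal P_2$, a feasible state feedback that is $T$-periodic from time $1$ on has $\bar J\le1$;
2. every cycle of period less than $T$ has $\bar J\ge\kappa$.

If $\mathfrak R$ also has a member that is not convex, $g$ can be chosen strongly convex. If all members are solid, the problem can also be chosen strictly feasible.

*Proof.* Put $I=[0,1]$ if $\mathfrak R$ has a nonconvex member, and $I=\{0,1\}$ otherwise.

*Step 1: finitely many tests.* Let $\mathcal K$ be the $d_1$-compact set of laws on $I$ with mean in $[\frac1{2T},\frac23]$. By Lemma 4.5, every $\nu\in\mathcal K$ fails to preserve some $\rho\in\mathfrak R$. A pair that witnesses this can be written as $(f^0(\zeta),f^1(\zeta))$ with Borel functions $f^0,f^1$ and $\zeta\sim\mathcal N(0,1)$.

For any law $\nu'$ on $I$, let $D(\nu')$ be the $d_1$-distance from $\mathcal A_\rho$ to the law of $(1-\Theta)f^0(\zeta)+\Theta f^1(\zeta)$, where $\Theta\sim\nu'$ is independent of $\zeta$. The function $D$ is Lipschitz and $D(\nu)>0$. By compactness there are finitely many tests $(\rho_i,f_i^0,f_i^1)$, $i=1,\dots,r$, such that all $f_i^a(\zeta)$ are $\rho_i$-acceptable and
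$$\min_{\nu\in\mathcal K}\ \sum_{i=1}^rD_i(\nu)>0.\tag{9}$$

*Step 2: the problem.* Let $\varepsilon\in(0,1)$. The state is $(\theta,\xi)\in\mathbb R^T\times\mathbb R$ and the input is $(s,v,y)\in\mathbb R^T\times\mathbb R\times\mathbb R^{r\times T}$. The dynamics and constraints are
$$\theta(k+1)=s(k)+\sqrt\varepsilon\,\omega(k),\qquad \xi(k+1)=v(k)+\zeta(k),\qquad\rho_i(y_{ij})\le0,$$
with $(\omega(k),\zeta(k))$ standard normal. This system is controllable.

Choose $\phi_i^a\in C_c^\infty(\mathbb R)$ with $\|\phi_i^a(\zeta)-f_i^a(\zeta)\|_2\le\varepsilon$. Let $\sigma_0$ be smooth, bounded and equal to the identity on $[0,1]$, with $|\sigma_0'|\le1$ and bounded $\sigma_0''$. For $\Lambda\ge1$ put $\sigma(t)=\Lambda\sigma_0(t/\Lambda)$ and
$$\Phi_i(t,\xi)=\phi_i^0(\xi)+\sigma(t)\big(\phi_i^1(\xi)-\phi_i^0(\xi)\big).$$
The first and second derivatives of $\Phi_i$ are bounded. Take $\Lambda$ so large that $\sum_i|\partial_t^2\Phi_i|\le\varepsilon$ everywhere.

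Let $P$ be the cyclic shift on $\mathbb R^T$ and $h(t)=\sqrt{1+t^2}-1$. Define
$$\begin{aligned}g_\varepsilon={}&|s-P\theta|^2+(\mathbf 1^\top\theta-1)^2+\sum_j\operatorname{dist}(\theta_j,I)^2\\&+\sum_{i,j}h\big(y_{ij}-\Phi_i(\theta_j,\xi)\big)+\varepsilon|z|^2+M(\xi^2-1),\end{aligned}\tag{10}$$
where $z$ collects all states and inputs, and $M\ge\max_i\|\partial_\xi\Phi_i\|_\infty^2$. Condition (2) holds.

For $I=[0,1]$ the first three terms are convex. Since $h''\ge0$ and $|h'|\le1$, the Hessian of the fourth term, evaluated on an increment $dz$, is at least
$$-\sum_j\big(\varepsilon\,d\theta_j^2+2c\,|d\theta_j\,d\xi|+c\,d\xi^2\big)\ \ge\ -\tfrac32\varepsilon|d\theta|^2-c'\,d\xi^2 .$$
The constants $c,c'$ depend on $\varepsilon$ but not on $M$. Taking also $2M\ge c'$ makes $g_\varepsilon$ strongly convex.

*Step 3: the periodic feedback.* Let $\beta(k)=P^ke_1\in\{0,1\}^T$. Apply $s(k)=\beta(k+1)$, $v(k)=0$, $y(0)=0$, and
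$$y_{ij}(k)=f_i^{\beta_j(k)}(\xi(k)),\qquad k\ge1.$$
For $k\ge1$ we have $\theta(k)=\beta(k)+\sqrt\varepsilon\,\omega(k-1)$ and $\xi(k)\sim\mathcal N(0,1)$. So the feedback is feasible.

The last term of (10) has mean zero. With $a=\beta_j(k)$,
$$h(y_{ij}-\Phi_i)\le|f_i^a-\phi_i^a|(\xi)+|\theta_j-a|\,|\phi_i^1-\phi_i^0|(\xi),$$
which has mean $O(\sqrt\varepsilon)$. The other terms have mean $O(\varepsilon)$. Hence $\bar J\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$.

*Step 4: shorter cycles.* Along any solution and for $k\ge1$,
$$\mathbb E[\xi(k)^2-1]=\mathbb E\,v(k-1)^2\ge0.$$
So every term of (10) has nonnegative mean for $k\ge1$. We claim that there is $c_0>0$ such that, for all small $\varepsilon$, every cycle of period less than $T$ has $\bar J\ge c_0$.

Suppose not. Then, along a sequence $\varepsilon\to0$, there are cycles with a common period $T'<T$ and $\bar J\to0$. For each $k\ge1$, the mean of every term in (10) tends to zero.

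Fix $k\ge1$ and $j$. Let $\Theta$ be a point of $I$ nearest to $\theta_j(k)$, and let $\zeta=\zeta(k-1)$, which is independent of $\Theta$. Consider the five variables
$$y_{ij},\qquad\Phi_i(\theta_j,\xi),\qquad\Phi_i(\theta_j,\zeta),\qquad\Phi_i(\Theta,\zeta),\qquad(1-\Theta)f_i^0(\zeta)+\Theta f_i^1(\zeta).$$
The four $L^1$ distances between consecutive ones tend to zero:

- the first, because $h(\mathbb E|V|)\le\mathbb Eh(V)$ for every $V$;
- the second, because it is at most $(M\,\mathbb Ev(k-1)^2)^{1/2}$;
- the third, because it is at most $\|\operatorname{dist}(\theta_j,I)\|_2\,\|(\phi_i^1-\phi_i^0)(\zeta)\|_2$;
- the fourth, because it is at most $2\varepsilon$.

Since $y_{ij}$ is acceptable, $D_i(\operatorname{law}\Theta)\to0$ for every $i$. By (9), eventually $\mathbb E\Theta\notin[\frac1{2T},\frac23]$.

Pass to a subsequence along which $\mathbb E\theta(k)\to m(k)$ for all $k\ge1$. The first three terms of (10) give
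$$m(k+1)=Pm(k),\qquad\mathbf 1^\top m(k)=1,\qquad m(k)\in[0,1]^T.$$
No entry of $m(1)$ lies in $(\frac1{2T},\frac23)$. Its largest entry is at least $1/T$, hence at least $2/3$, and so it occurs at exactly one position. Therefore $P^{T'}m(1)\ne m(1)$. This contradicts $T'$-periodicity and proves the claim.

*Step 5: conclusion.* Fix a small $\varepsilon$ with $C\sqrt\varepsilon\le c_0/\kappa$ and put $g=(\kappa/c_0)g_\varepsilon$. This gives statements 1 and 2.

If the $\rho_i$ are solid, choose $f_i^\circ$ such that the law of $f_i^\circ(\zeta)$ is interior to $\mathcal A_{\rho_i}$. The feedback $s=0$, $v=0$, $y_{ij}=f_i^\circ(\xi)$ then yields a stationary pair with a feasible neighbourhood. ∎

Statement 2 includes $\ell^s\ge\kappa$. By Theorem 3.2, every indirect-feedback scheme has $\bar J\ge\kappa$ on these problems, while the periodic feedback has $\bar J\le1$.

### D. Classification

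Combining the preceding results gives the main theorem.

**Theorem 4.7.** Let $\mathfrak R$ be a set of risk measures in the sense of Definition 2.1, and consider the problems (1)–(3) with all $\rho_i\in\mathfrak R$.

1. All of them are optimally operated at stationarity if and only if every member of $\mathfrak R$ is mixture-stable.
2. All of those with convex $g$ are optimally operated at stationarity if and only if every member of $\mathfrak R$ is mixture-stable or every member is convex.
3. If every member of $\mathfrak R$ is solid, the conditions in 1 and 2 are also necessary and sufficient for all strictly feasible problems of the respective class to be dissipative.

*Proof.* Sufficiency is Theorems 4.2 and 4.3. Necessity is Theorem 4.6 with $T=2$, together with the fact that dissipativity implies optimal operation at stationarity. ∎

For *coherent*, that is, convex and positively homogeneous risk measures, statement 1 becomes explicit. The following corollary is a variant of the characterizations through convex level sets in [12], [13]. We give a proof because only sublevel sets are assumed convex here. We write $Y_\pm=\max(\pm Y,0)$.

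**Corollary 4.8.** Let $\rho$ be coherent. All problems with $\rho_i=\rho$ are optimally operated at stationarity if and only if, for some $\beta\in[0,1]$,
$$\rho(Y)\le0\iff\mathbb EY_+\le\beta\,\mathbb EY_-.\tag{11}$$
That is, $\rho$ is an expectile or, for $\beta=0$, the essential supremum.

*Proof.* Condition (11) is linear in the law, so it implies mixture stability.

Conversely, let $\rho$ be mixture-stable. By (4), every acceptable $Y\ne0$ has $\mathbb EY\le0$, and hence a ratio $\mathbb EY_+/\mathbb EY_-\in[0,1]$. Let $\beta$ be the supremum of these ratios. This gives "$\Rightarrow$" in (11). If $\beta=0$, monotonicity gives "$\Leftarrow$".

Otherwise take an acceptable $Y$ with ratio $b>0$. By (4) we may condition on its sign, so that $Y$ takes values in $\{a_+,0,-a_-\}$ with $a_\pm>0$. Let $V$ be bounded with $\mathbb EV_+=b\,\mathbb EV_-$, and let $N$ be large. Given $V$, define
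$$V'=\pm Na_\pm\ \text{ with probability }\ V_\pm/(Na_\pm),\qquad V'=0\ \text{ otherwise}.$$
The law of $V'$ is the mixture of the laws of $NY$ and $0$ with weight $\mathbb EV_+/(N\,\mathbb EY_+)$ on the former. So $V'$ is acceptable, and by (4) so is $V=\mathbb E[V'\mid V]$.

By monotonicity, all bounded $V$ with $\mathbb EV_+\le b\,\mathbb EV_-$ are acceptable. Every variable satisfying the right-hand side of (11) is an $L^1$ limit of such $V$: subtract a small constant, truncate, and take $b$ near $\beta$. Closedness completes the proof. ∎

## V. LINEAR-QUADRATIC PROBLEMS WITH GAUSSIAN NOISE

The convex costs in Theorem 4.6 are not quadratic. We now show that the combination of VaR and CVaR destroys stationarity already in the LQG setting.

Fix a rational $\alpha\in(0,\frac12]$ and omit the level $1-\alpha$ from the notation. A *mixed LQG problem* has rational data, standard normal noise, a cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and $\rho_i\in\{\mathbb E,\mathrm{VaR},\mathrm{CVaR}\}$. If either VaR or CVaR is absent, Theorem 4.2 applies.

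**Lemma 5.1.** For a scalar input $S$ there are finitely many auxiliary inputs and rational input constraints of these three types that imply $\mathbb ES\in\{0,1\}$. For $S\equiv0$ and for $S\equiv1$, they can be satisfied by auxiliary inputs with values in $\{-1,0,1\}$.

*Proof.* Constants can be absorbed in the bounds $p_i$, so we may constrain affine functions of the inputs.

*Almost sure inequalities.* To impose $V\le0$, put $r=\lceil1/\alpha\rceil$. Write $V=V_1+\dots+V_r$ with new inputs $V_1,\dots,V_{r-1}$, and require
$$\mathrm{VaR}(-V_i)\le0,\qquad\mathrm{CVaR}(V_i)\le0 .$$
The first condition gives $\mathbb P(V_i\ge0)\ge1-\alpha\ge\alpha$. So all quantiles in the integral defining $\mathrm{CVaR}(V_i)$ are nonnegative. The second condition makes them zero, whence $V_i\le0$ almost surely. Conversely, if $V\le0$, take $V_i=V\mathbf 1_{\{N=i\}}$ with $N$ uniform on $\{1,\dots,r\}$.

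*Indicators.* The conditions $0\le H\le1$, $\mathrm{VaR}(H)\le0$ and $\mathbb EH=\alpha$ say exactly that $H$ is an indicator with mean $\alpha$. For two such variables $H,H'$, the inequalities
$$J\ge0,\qquad J\le H,\qquad J\le H',\qquad J\ge H+H'-1$$
force $J=HH'$. Since $2\alpha\le1$, every indicator with mean at most $\alpha$ can be obtained in this way.

*A binary mean.* Take three such indicators with $J_1+J_2+J_3\le1$. With $t=\mathbb ES$, impose
$$\mathbb EJ_1=\tfrac\alpha2(1-t),\qquad\mathbb EJ_2=\mathbb EJ_3=\alpha t,\qquad\mathrm{CVaR}(2J_1+J_2+J_3)\le1.$$
The equations force $t\in[0,1]$, and they can be met for $t=0$ and $t=1$. For $Y=2J_1+J_2+J_3$,
$$\mathrm{CVaR}(Y)=\min\Big\{1,\frac{\mathbb P(Y\ge1)}\alpha\Big\}+\min\Big\{1,\frac{\mathbb P(Y\ge2)}\alpha\Big\}=1+\min\Big\{t,\frac{1-t}2\Big\}.$$
So the last constraint holds exactly for $t\in\{0,1\}$. All auxiliary variables used above take values in $\{-1,0,1\}$. ∎

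Binary variables give access to the hybrid models of [14]. Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be a finite union of rational polytopes. A *path* of $\Gamma$ is a sequence with $(z(k),z(k+1))\in\Gamma$ for all $k$.

**Theorem 5.2.** From $\Gamma$ one can compute the dynamics and constraints of a mixed LQG problem with state $(x_1,x_2)\in\mathbb R^{2d}$, and a constant $C_0>0$, such that:

1. along every feasible trajectory, $z(k)=\mathbb Ex_1(k)$ is a path of $\Gamma$;
2. every infinite path is generated in this way by a feasible state feedback from $X(0)\sim\mathcal N((z(0),0),I)$, with $\mathbb E|Z(k)|^2\le C_0$ for all $k$.

*Proof.* Use inputs $u_1,u_2\in\mathbb R^d$, the controllable dynamics
$$x_1(k+1)=u_2(k)+W_1(k),\qquad x_2(k+1)=x_1(k)-u_1(k)+W_2(k),$$
and the constraint $\mathbb Ex_2=0$. Then $\mathbb Eu_1(k)=z(k)$ and $\mathbb Eu_2(k)=z(k+1)$ at every step except possibly the last.

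For each polytope $\{\gamma:H_j\gamma\le h_j\}$ of $\Gamma$, add an input $S_j$ as in Lemma 5.1. Impose
$$\sum_j\mathbb ES_j=1,\qquad H_j(\mathbb Eu_1,\mathbb Eu_2)\le h_j+M(1-\mathbb ES_j)\mathbf 1,$$
where $M$ is so large that $H_j\gamma\le h_j+M\mathbf 1$ on all of $\Gamma$. These constraints imply $(\mathbb Eu_1,\mathbb Eu_2)\in\Gamma$, which proves statement 1.

For statement 2, take $u_1(k)=z(k)$, $u_2(k)=z(k+1)$ and the corresponding constants $S_j(k)\in\{0,1\}$. Realize the auxiliary inputs as functions of the atomless variable $x_1(k)$. All inputs are bounded by computable constants, and $x_1(k),x_2(k)$ have covariances at most $2I$. ∎

Undecidability is known for piecewise affine systems [15] and for stability of deterministic linear MPC [16]. As in [15], we use Hooper's theorem [17]: it is undecidable whether a given Turing machine is *immortal*, meaning that it runs forever from some configuration with arbitrary, possibly infinite, tape contents.

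**Theorem 5.3.** For mixed LQG problems, dissipativity and optimal operation at stationarity are both undecidable. Moreover, for no $\kappa>1$ is there an algorithm that computes the optimal averaged cost from a given Gaussian initial state within the factor $\kappa$. This remains true for instances that have a stationary pair and an infinite feasible trajectory from the initial state.

*Proof.* *Encoding.* Let a machine have alphabet $\{0,\dots,q-1\}$. The maps $\psi_a(t)=(2a+t)/(2q)$ send $[0,1]$ to pairwise disjoint subintervals. Assign an infinite word $w(t)$ to each $t\in[0,1]$ by the rule $w(\psi_a(t))=a\,w(t)$, with $w(t)=00\ldots$ if $t$ lies in none of these subintervals. Every infinite word arises in this way.

Number the pairs of control state and scanned symbol by $c\in\{1,\dots,\bar c\}$. A point $(c,t,t',e,0)\in\mathbb R^5$ represents the configuration with half-tapes $w(t)$ and $w(t')$. The coordinate $e\in\{0,1\}$ is a parity bit.

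Suppose the instruction for $c$ writes $a$, moves right and enters state $p$. For each symbol $b$ and each $e$, put into $\Gamma$ the polytope
$$\big\{\big((c,t,\psi_b(t'),e,0),\,(c',\psi_a(t),t',1-e,0)\big):t,t'\in[0,1]\big\},$$
where $c'$ is the number of $(p,b)$. Treat left moves symmetrically. Paths through these polytopes represent runs of the machine, and every run is represented.

Finally, let $D=[1,\bar c]\times[0,1]^3\times\{0\}$, $z_0=0$ and $z_*=(0,0,0,0,1)$. Add $\{z_0\}\times D$, $D\times\{z_*\}$ and $\{(z_*,z_*)\}$ to $\Gamma$.

Apply Theorem 5.2 with the initial state $\mathcal N(0,I)$ and the cost
$$g=|x|^2+|u|^2+N\,(u_2)_5^2,$$
where $N>\kappa C_0$ is an integer. An infinite path from $z_0$ always exists. Because of the parity bit, the only constant path is $z_*$. Hence $N\le\ell^s<\infty$.

*Immortal machines.* There is an infinite path from $z_0$ whose fifth coordinate is always zero. Its feedback has $(u_2)_5=0$, so $\bar J\le C_0<\ell^s$. The problem is neither optimally operated at stationarity nor dissipative.

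*Mortal machines.* By compactness of the configuration space, the lengths of all runs are uniformly bounded. So there is $N_0$ such that every path equals $z_*$ from time $N_0$ on. In particular, the optimal averaged cost is at least $N$. We verify (8).

Along a feasible trajectory of length $L$, the mean of $(x_1,x_2,u_1,u_2)$ equals the equilibrium $(z_*,0,z_*,z_*)$ for $N_0\le k\le L-2$. At these times the stage cost splits into three parts.

- The cost of this mean is a constant $\ell_1$.
- The centred variables $(x_1,x_2,u_1,u_2)$ form a trajectory of an unconstrained LQG problem. By Theorem 4.3, any $L'$ consecutive steps cost at least $L'\ell_2-C$. Here $\ell_2$ is the optimal stationary cost of that problem, attained by its zero-mean Riccati solution.
- The remaining inputs are linked to the other variables only through $(\mathbb Eu_1,\mathbb Eu_2)=(z_*,z_*)$. Their second moment is at least its feasible minimum $\ell_3$, which is attained by the compactness argument of Lemma 3.1.

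Shift the Riccati solution to the equilibrium and append minimizing remaining inputs, realized as functions of the state. This gives a stationary pair with cost $\ell_1+\ell_2+\ell_3$. The at most $N_0+1$ other steps have nonnegative cost. Thus (8) holds, and the problem is dissipative and optimally operated at stationarity.

Deciding either property would therefore decide immortality. So would an approximation within the factor $\kappa$, since it separates optimal costs of at most $C_0$ from those of at least $N$. ∎

The instances in this section contain equality constraints and are not strictly feasible.

## VI. EXAMPLES

The table records whether all problems built from the given risk measures are optimally operated at stationarity.

| Risk measures | Convex costs | General costs |
|---|---|---|
| Expectation and expectiles | yes | yes |
| Expectation and VaR | yes | yes |
| Expectation with CVaR or EVaR | yes | no |
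| VaR together with CVaR or EVaR | no | no |
| Range value-at-risk alone | no | no |

All these measures except EVaR are solid. In the absence of EVaR, the table therefore also describes dissipativity of the strictly feasible problems. The entries follow from Theorem 4.7 and the following facts.

VaR is mixture-stable because a chance constraint is linear in the law. It is not convex: the indicators of a sufficiently fine finite partition are acceptable, but their mean is a positive constant.

CVaR and EVaR are coherent. Both assign the value $1$ to an indicator with mean $\alpha$, unlike (11) with $\beta>0$. Both assign a value below $1$ to an indicator with smaller mean, unlike the essential supremum. By the proof of Corollary 4.8, they are not mixture-stable.

The range value-at-risk is
$$\rho(Y)=\frac1{\alpha-\beta}\int_\beta^\alpha\mathrm{VaR}_{1-\gamma}(Y)\,d\gamma,\qquad0<\beta<\alpha<1.$$
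The partition argument shows that it is not convex. An indicator with mean $q\in(\beta,\alpha)$ has risk $c=(q-\beta)/(\alpha-\beta)$, and $c>q$ for $q$ near $\alpha$. Mixing it with the constant $c$, with a small weight $w$, gives the risk $c+w(c-q)/(\alpha-\beta)>c$. So this measure is not mixture-stable either.

As a last example, apply Theorem 5.2 to
$$\Gamma=\{(z,\Omega z):1\le|z|_\infty\le2\},\qquad\Omega=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}.$$
The orbit of $(3/2,0)$ is an infinite path. No path is periodic, since the rotation angle is an irrational multiple of $\pi$. The resulting LQG problem can thus be kept feasible forever with bounded stage cost, yet it has no stationary pair and no cycle. By Theorem 3.2, no indirect-feedback scheme keeps it feasible at finite averaged cost.

## VII. CONCLUSION

Under the assumptions of Section II, the stationary benchmark is valid for all convex costs in exactly two cases: the risk measures are all convex, or they are all quasiconvex under mixtures. For general costs only the second case remains. In these cases the dissipativity assumed in [1] follows from strict feasibility, provided randomized stationary pairs are admitted. Otherwise there are problems in which neither indirect feedback nor any closed loop with convergent laws is near-optimal. The corresponding classification for purely quadratic costs, and dissipativity under active EVaR constraints, remain open.

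## REFERENCES

[1] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

[2] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 2020.

[3] J. Schießl, M. H. Baumann, T. Faulwasser, and L. Grüne. On the relationship between stochastic turnpike and dissipativity notions. arXiv:2311.07281.

[4] S. Gros and M. Zanon. Economic MPC of Markov decision processes: Dissipativity in undiscounted infinite-horizon optimal control. *Automatica*, 146, 2022.

[5] D. Angeli, R. Amrit, and J. B. Rawlings. On average performance and stability of economic model predictive control. *IEEE Trans. Autom. Control*, 57, 2012.

[6] M. A. Müller, D. Angeli, and F. Allgöwer. On necessity and robustness of dissipativity in economic model predictive control. *IEEE Trans. Autom. Control*, 60, 2015.

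[7] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[8] L. Xia, Z. Yu, and P. W. Glynn. On the maximization of long-run reward CVaR for Markov decision processes. arXiv:2312.01586.

[9] B. Acciaio and G. Svindland. Are law-invariant risk functions concave on distributions? *Dependence Modeling*, 1, 2013.

[10] P. Jeavons, D. Cohen, and M. Gyssens. Closure properties of constraints. *J. ACM*, 44, 1997.

[11] J. C. Willems. Dissipative dynamical systems, part I: General theory. *Arch. Ration. Mech. Anal.*, 45, 1972.

[12] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance*, 16, 2006.

[13] J. F. Ziegel. Coherence and elicitability. *Math. Finance*, 26, 2016.

[14] A. Bemporad and M. Morari. Control of systems integrating logic, dynamics, and constraints. *Automatica*, 35, 1999.

[15] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theor. Comput. Sci.*, 255, 2001.

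[16] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

[17] P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symb. Logic*, 31, 1966.
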